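# Minimax locally sparse estimator of generalized varying coefficient model for asynchronous longitudinal data, from sparse to dense designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized varying coefficient model when each of $n$ subjects has $L\ge1$ response visits and $M\ge3$ covariate visits. The visit times are independent and random. The covariate is exogenous, is measured without error, and is Hölder continuous of order $\alpha\in(0,1]$ in fourth moment. We construct a locally sparse estimator, tuned to known smoothness, whose error at time $t$ is bounded uniformly by a sum of two terms. The first is unavoidable even if the covariate is observed continuously. The second is the cost of asynchrony. It decreases with $M$, changes form at $\alpha=1/2$, and vanishes with the coefficient at $t$. For four times differentiable links with at most exponential growth, the resulting sup-norm rate is minimax in the conditional mean model for all $L$ and $M$, including its logarithmic factors. The zero-valued subintervals are recovered at the optimal signal threshold, which does not depend on $M$ or $\alpha$.

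## 1 Introduction

In the generalized varying coefficient model (Hastie and Tibshirani, 1993; Cai et al., 2000), a response $Y(t)$ and a covariate $X(t)$ are related by
$$E\{Y(t)\mid X(t)\}=g\{\beta_0(t)+\beta_1(t)X(t)\},\qquad t\in[0,1],\tag{1}$$
with a known increasing link $g$. The data are asynchronous when $Y$ and $X$ are recorded at different times. The coefficient $\beta_1$ is locally sparse when it vanishes on subintervals.

Two approaches to asynchronous data are in use. The first gives kernel weights to pairs of nearby response and covariate visits. For twice differentiable coefficients, Cao et al. (2015) obtained the pointwise rate $n^{-1/3}$ in this way. Liu et al. (2023) obtained the same rate in the presence of synchronous covariates and asked whether it can be improved. The second approach reconstructs the covariate or its moments (Şentürk et al., 2013). For linear regression, Chang et al. (2023) reached the usual one-dimensional smoothing rate by calibration with functional principal components, allowing measurement error.

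Local sparsity has been studied for scalar-on-function regression by Lin et al. (2017) and for varying coefficient mixed models by Fontaine et al. (2026). Zhong et al. (2022) introduced it into model (1) with asynchronous data. Their Theorem 1 bounds the uniform error of their LocKer estimator by $O_p(n^{-1/2}K^{1/2}h^{-1/2})$, with $K$ knots and bandwidth $h$. For coefficients of smoothness $r$ and the tuning orders in their Assumption 7, this is $n^{-4r/(10r+5)}$. Their Theorem 2 gives consistency of the estimated null region, without a rate.

The bounds of Zhong et al. do not show how accuracy depends on the numbers of visits. That dependence is known for mean estimation (Cai and Yuan, 2011; Berger et al., 2023; Chang and Hu, 2026) and for linear models with an integral operator (Yan and Yao, 2026). We know of no such result for model (1) with asynchronous data. To state ours, put $N=n/\log n$ and
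$$\rho_Y=N^{-1/2}+(NL)^{-r/(2r+1)},\qquad
\rho_X(a)=\begin{cases}
\{a^2/(NM^{1+2\alpha})\}^{r/(2r+1)}, & 0<\alpha<1/2,\\
\{a^2/(nM^{2})\}^{r/(2r+1)}, & \alpha=1/2,\\
\{a^2/(NM^{2})\}^{r/(2r+2-2\alpha)}, & 1/2<\alpha<1,\\
a\log n/(M\sqrt n), & \alpha=1.
\end{cases}\tag{2}$$

We make three contributions. All of them assume $r>1$, $M\ge3$, independent visit times, and an exogenous covariate of regularity $\alpha$ that is measured without error.

First, we construct an estimator whose error is $O\{\rho_Y+\rho_X(|\beta_1(t)|)\}$ simultaneously for all $t$. For fixed $L$ and $M$ this is $O\{(\log n/n)^{r/(2r+1)}\}$, also for nonlinear links, so the exponent of Zhong et al. is multiplied by $5/4$. With more visits the error decreases further, down to $(\log n/n)^{1/2}$.

Second, the estimate of $\beta_1$ is exactly zero on the null region and has the correct sign wherever $|\beta_1|\ge C\rho_Y$. This threshold can be polynomially smaller than the minimax estimation error.

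Third, for smooth links we prove matching lower bounds. They determine how many covariate visits are necessary and sufficient for asynchrony to cost nothing in rate.

Several ingredients are borrowed. Measurements at other times serve as instruments in Griliches and Hausman (1986), and two-sample moment equations appear in Angrist and Krueger (1992). Our telescoping sum follows multilevel Monte Carlo (Giles, 2008), with weights suggested by low-energy flows in electrical networks (Lyons and Peres, 2016). We also use the median-of-means device (Lugosi and Mendelson, 2019) and the correction formula for Laplace noise (Hong and Tamer, 2003).

Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material at the end.

## 2 Methodology

### 2.1 Estimating equation

The subjects are independent and identically distributed. For subject $i$ we observe responses $Y_{ij}$ at times $T_{ij}$, $j\le L$, and covariate values $X_i(S_{ik})$ at times $S_{ik}$, $k\le M$. Visits are labelled in random order. Write $X^\star=(1,X)^\top$, $\beta=(\beta_0,\beta_1)^\top$ and $p=\lceil r\rceil-1$. Let $B_1$ be the smoothness bound in Assumption 1 below.

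Fix two powers of two, $w_0\le1/2$ and $Q\ge1$. For a small dyadic length $b$, a *window* $W$ is a dyadic interval of length $Qb$, with left endpoint $t_W$. Its *cells* are its $Q$ dyadic subintervals of length $b$. Dyadic intervals are open on the right, except at $1$. Let $W_0\supset W$ be the dyadic interval of length $w_0$. The first covariate visit supplies the bounded instrument
$$Z_i=1\{S_{i1}\in W_0\}\,\big(1,\tanh X_i(S_{i1})\big)^\top .$$

Let $\Theta_W$ consist of the pairs $\theta=(\theta_0,\theta_1)^\top$ of polynomials in $u-t_W$ of degree at most $p$, with coefficients in $[-B_1,B_1]\cap n^{-1}\mathbb Z$. Outside $W$ we set $\theta(u)=\theta(t_W)$. Define
$$F_i(u;\theta)=Z_i\,g\{\theta(u)^\top X_i^\star(u)\},\qquad \mu(u;\theta)=EF_i(u;\theta).$$
Let $f_S$ be the density of a covariate visit time, and write $\langle f\rangle_I=\int_Iff_S/\int_If_S$. We approximately solve
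$$\Psi_I(\theta):=\langle\mu(\cdot;\beta)\rangle_I-\langle\mu(\cdot;\theta)\rangle_I=0\qquad\text{for all cells }I\subset W.\tag{3}$$
The first moment can be estimated from the products $Z_iY_{ij}$, and the second from covariate data alone. Since $w_0$ is fixed, no shrinking distance between response and covariate visits is needed.

### 2.2 Estimation of the two moments

Split the subjects into $\kappa$ blocks of size $\lfloor n/\kappa\rfloor$, discarding any remainder. The following quantities are computed within each block. Empty averages are set to zero.

**Response moment.** Divide $I$ into dyadic intervals $e$ of length $d_*$, the largest power of two not exceeding $N^{-1/2}$. Let $n_e^T$ count the response visits in $e$. Let $n_e^S$ and $n_I^S$ count the visits $S_{ik}$, $k\ge2$, in $e$ and in $I$. Put
$$\widehat c_I=\sum_{e\subset I}\frac{n_e^S}{n_I^S}\,\frac1{n_e^T}\sum_{i,j:\,T_{ij}\in e}Z_iY_{ij}.$$

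**Covariate moment.** Let $d_0$ be the largest power of two not exceeding $\max\{1/M,\,b^{1/(1+2\alpha)}\}$. Let $I_0\supset\dots\supset I_J=I$ be the dyadic intervals of lengths $d_j=2^{-j}d_0$. Put $R_j=I_j\setminus I_{j+1}$ for $j<J$, and $R_J=I$.

A subject is *eligible* if at least two of $S_{i2},\dots,S_{iM}$ lie in $I_0$. Call the two with the smallest labels $U_i$ and $U_i'$. Let $\mathcal G_{kj}$ be the group of eligible subjects with $U_i\in R_k$ and $U_i'\in R_j$.

Let $D_0$ be the average of $F_i(U_i;\theta)$ over $\mathcal G_{00}$. For $j<k$, let $D_{k,j}$ be the average of $F_i(U_i;\theta)-F_i(U_i';\theta)$ over $\mathcal G_{kj}$. Define
$$\widehat\mu_I(\theta)=D_0+\sum_{j=0}^{J-1}\pi_j\Big(D_{J,j}+\sum_{k=1}^{j}D_{k,k-1}\Big),\qquad
\pi_j=\frac{d_j^{1-2\alpha}}{H},\quad H=\sum_{j=0}^{J-1}d_j^{1-2\alpha}.\tag{4}$$
Every bracket estimates the same difference of means between $I$ and $R_0$. Close pairs of visits are rare, but their increments are small, and the weights $\pi_j$ balance these two effects.

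Finally, $\widehat\Psi_I(\theta)$ is the coordinatewise median of $\widehat c_I-\widehat\mu_I(\theta)$ over the blocks.

### 2.3 Algorithm

For $t\in W$, let $\widehat\theta_b(t)$ be the value at $t$ of a minimizer of $\max_{I\subset W}|\widehat\Psi_I(\theta)|$ over $\Theta_W$. Let $b(a)$ be the smallest power of two that is at least $\{\rho_Y+\rho_X(a)\}^{1/r}$.

*Step 1.* Compute the pilot $\widehat\theta_{b(B_1)}$. Let $\widehat a(t)$ be the absolute value of its slope component.

*Step 2.* Put $\widetilde\beta(t)=\widehat\theta_{b(\widehat a(t))}(t)$.

*Step 3.* Return $\widehat\beta_0=\widetilde\beta_0$ and $\widehat\beta_1=\widetilde\beta_1\,1\{|\widetilde\beta_1|>\lambda\}$.

### 2.4 Selection of tuning parameters

We take $\kappa$ to be the smallest odd integer exceeding $8(2p+5)\log n$. The constants $w_0$ and $Q$ are those of Lemma 1. The sparseness parameter is $\lambda=C_1\rho_Y$, with $C_1$ as in (S7). These choices depend on the model class defined next, but not on the unknown distribution within it.

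## 3 Theoretical results

Fix $r>1$, $\alpha\in(0,1]$ and constants $B_1,B_2\ge2$. The link is continuously differentiable with $g'>0$. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and put
$$\Gamma(x)=\sup\{g'(z):|z|\le2B_1(1+|x|)\}.$$
Let $\mathrm{NULL}(f)$ be the zero set of $f$.

**Assumption 1.** For $k=0,1$, we have $\|\beta_k^{(l)}\|_\infty\le B_1$ for $0\le l\le p$, and $|\beta_k^{(p)}(s)-\beta_k^{(p)}(t)|\le B_1|s-t|^{r-p}$.

**Assumption 2.** The $L+M$ visit times of a subject are mutually independent and independent of its covariate process. Response and covariate times have unknown densities $f_T$ and $f_S$. Both take values in $[1/B_2,B_2]$ and are $B_2$-Lipschitz.

**Assumption 3.** Given $X_i(\cdot)$ and the visit times, $Y_{ij}$ has mean $g\{\beta(T_{ij})^\top X_i^\star(T_{ij})\}$. Given the visit times, its second moment is at most $B_2$.

**Assumption 4.** The process $X$ is measurable. For all $s$ and $t$,
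$$\|X(t)\|_4\le B_2,\quad \|\Gamma\{X(t)\}\|_4\le B_2,\quad \operatorname{var}X(t)\ge 1/B_2,\quad \|X(s)-X(t)\|_4\le B_2|s-t|^\alpha .$$

Let $\mathcal P$ be the class of distributions satisfying these assumptions. Let $\mathcal P(A)$ be the subclass with $\|\beta_1\|_\infty\le A$.

Our conditions and those of Zhong et al. (2022) are not nested. We require independent visit times and three covariate visits, whereas they allow a general counting process. Assumption 3 also conditions on the whole covariate path. A condition of this kind is what makes the function $E[X^\star(s)g\{\beta(t)^\top X^\star(t)\}]$ in their Assumption 4 equal to $E\{X^\star(s)Y(t)\}$.

In the other direction, we need no differentiability of covariate moments, and the dependence among responses within a subject is arbitrary. A Gaussian covariate with twice continuously differentiable mean and covariance has $\alpha=1$, and an Ornstein–Uhlenbeck covariate has $\alpha=1/2$. The condition on $\Gamma$ holds for large $B_2$ when $g'$ is bounded, and also when $g=\exp$ and $X(t)$ is uniformly sub-Gaussian.

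Below, constants and the meaning of "large $n$" depend only on $r,\alpha,B_1,B_2$ and $g$. In particular, $L$ and $M$ may vary arbitrarily with $n$.

**Theorem 1.** *Under Assumptions 1–4, for large $n$ and all $L\ge1$ and $M\ge3$, with probability at least $1-1/n$,*
$$|\widehat\beta_0(t)-\beta_0(t)|+|\widehat\beta_1(t)-\beta_1(t)|\le C\big\{\rho_Y+\rho_X(|\beta_1(t)|)\big\}\qquad\text{for all }t\in[0,1].$$

For fixed $L$ and $M$ and $r=2$, this gives $(\log n/n)^{2/5}$, compared with $n^{-8/25}$ in Zhong et al. Since $\rho_X(0)=0$, the cost of asynchrony disappears on the null region. This leads to a quantitative form of sparsistency.

**Theorem 2.** *On the event of Theorem 1,*
$$\mathrm{NULL}(\beta_1)\subset\mathrm{NULL}(\widehat\beta_1)\subset\{t:|\beta_1(t)|<4C_1\rho_Y\}.$$
*Moreover, $\widehat\beta_1(t)$ has the sign of $\beta_1(t)$ wherever $|\beta_1(t)|\ge4C_1\rho_Y$.*

The next theorem shows that both results are sharp.

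**Theorem 3.** *Suppose also that $g\in C^4$ and $|g^{(l)}(z)|\le C_ge^{C_g|z|}$ for $0\le l\le4$. Let $B_2$ be sufficiently large in terms of $B_1,r,\alpha$ and $g$. There is $c>0$ such that the following hold for large $n$, all $L\ge1$ and $M\ge3$, and all $A\in[\rho_Y,1]$.*

*(a) For $k=0,1$ and every estimator $\check\beta_k$,*
$$\sup_{P\in\mathcal P(A)}P\big[\|\check\beta_k-\beta_k\|_\infty\ge c\{\rho_Y+\rho_X(A)\}\big]\ge1/2 .$$

*(b) For every estimator $\check\beta_1$, there is $P\in\mathcal P(A)$ under which the inclusions*
$$\mathrm{NULL}(\beta_1)\subset\mathrm{NULL}(\check\beta_1)\subset\{|\beta_1|<c\rho_Y\}$$
*fail with probability at least $1/2$.*

*Part (b), and part (a) without the term $\rho_X(A)$, remain true if the covariate paths are observed completely.*

The identity, logistic, probit and exponential links all satisfy the condition on $g$. Our estimator is bounded, so Theorems 1 and 3 give
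$$\inf_{\check\beta_k}\sup_{P\in\mathcal P(A)}E\|\check\beta_k-\beta_k\|_\infty\asymp\rho_Y+\rho_X(A),\qquad k=0,1.$$
Put $L_*=\min\{L,N^{1/(2r)}\}$, so that $\rho_Y\asymp(NL_*)^{-r/(2r+1)}$. Solving $\rho_X(1)\lesssim\rho_Y$ for $M$ gives the following result.

**Corollary 1.** *Under the conditions of Theorem 3, the minimax rate over $\mathcal P(1)$ equals the rate $\rho_Y$ for a completely observed covariate if and only if $M\ge3$ satisfies the condition below.*

| Covariate regularity | Condition |
|---|---|
| $0<\alpha<1/2$ | $M^{1+2\alpha}\gtrsim L_*$ |
| $\alpha=1/2$ | $M^2\gtrsim L_*/\log n$ |
| $1/2<\alpha<1$ | $M^2\gtrsim L_*(NL_*)^{-(2\alpha-1)/(2r+1)}$ |
| $\alpha=1$ | $M^2\gtrsim L_*(NL_*)^{-1/(2r+1)}\log n$ |

Thus the covariate can be sampled much less often than the response. Estimation and null region recovery can also differ sharply in difficulty. For example, take $\alpha<1/2$, $M=3$ and $L\ge N^{1/(2r)}$. The minimax estimation error is then of order $N^{-r/(2r+1)}$, yet Theorem 2 separates zero from signals of order $N^{-1/2}$.

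## 4 Conclusion and discussion

Under Assumptions 1–4 and for smooth links, we have determined the minimax sup-norm rate as a function of the number of subjects, both numbers of visits, and the size of the coefficient. The cost of asynchrony is governed by increments of the covariate multiplied by $\beta_1$. For this reason it does not affect the signal threshold for recovering the null region.

The results have limits. The estimator uses the constants of the model class and a grid search of polynomial size. It is a theoretical construction, and we report no numerical study. The lower bounds concern the conditional mean model, so a fully specified response distribution may permit faster rates. We have not treated $M\le2$, dependent or informative visit times, or measurement error in the covariate.

## Supplementary Material

### S1 Preliminaries

Throughout, $n$ is large. The constants $c$ and $C$ may change from line to line. Each block has size of order $N$. A scale is *admissible* if it equals $b(a)$ for some $a\in[0,2B_1]$. Admissible scales satisfy
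$$N^{-1/(2r)}\le b\le CN^{-1/(2r+1)}.$$
In the four cases of (2), respectively, define
$$\nu(b)=\frac1{M^{1+2\alpha}b},\qquad \frac1{M^2b\log n},\qquad \frac1{M^2b^{2-2\alpha}},\qquad \frac{\log n}{M^2}.$$
Put $\sigma^2(b,a)=N^{-1}\{1+(Lb)^{-1}+a^2\nu(b)\}$. For admissible $b$ we have $\nu(b)\le C/b$. For $a>0$, direct substitution shows that
$$b=\rho_X(a)^{1/r}\quad\text{solves}\quad Nb^{2r}=a^2\nu(b).\tag{S1}$$

The function $\rho_X(a)$ is a multiple of a power of $a$ with exponent in $(0,1]$. It is therefore increasing and subadditive. With $\epsilon_n=N^{-(r-1/2)/(2r+1)}$, it satisfies
$$\rho_X(a)\le\epsilon_n\max(a,N^{-1/2}),\qquad 0\le a\le2B_1.\tag{S2}$$
For $\alpha<1$ this follows from $\rho_X(a)\le(a^2/N)^{r/(2r+1)}$. For $\alpha=1$ it is immediate.

Let $\vartheta,\vartheta'\in[-2B_1,2B_1]^2$. The mean value theorem, Hölder's inequality and Assumption 4 give
$$\big\|g\{\vartheta^\top X^\star(s)\}-g\{\vartheta'^\top X^\star(t)\}\big\|_2\le C\big(|\vartheta-\vartheta'|+|\vartheta_1||s-t|^\alpha\big).\tag{S3}$$
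Every $\theta\in\Theta_W$ has components bounded by $2B_1$ and stays within $Cb$ of $\theta(t_W)$. Write $a_\theta=|\theta_1(t_W)|$. Since $Z_i$ is bounded,
$$\|F_i(u;\theta)\|_2\le C,\qquad \|F_i(u;\theta)-F_i(u';\theta)\|_2\le C(b+a_\theta|u-u'|^\alpha).\tag{S4}$$
The same bounds hold for $\theta=\beta$ when $u,u'\in W$.

### S2 Proofs of Theorems 1 and 2

**Lemma 1.** *If $w_0$ is a sufficiently small constant and $Q$ is a sufficiently large constant, then for all $\theta,\theta'\in\Theta_W$,*
$$\max_{I\subset W}|\Psi_I(\theta)-\Psi_I(\theta')|\ge c\sup_W|\theta-\theta'|.$$

*Proof.* Let $q$ be the polynomial $\theta'-\theta$, and let $u^*$ maximize $|q|$ on the closure of $W$. Choose a cell $I$ whose closure contains $u^*$. Markov's inequality for polynomials gives $\sup_W|q'|\le2p^2|W|^{-1}\sup_W|q|$. Hence $|q(u)-q(u^*)|\le2p^2Q^{-1}|q(u^*)|$ on $I$.

Draw $S$ and $S'$ from $f_S$ restricted to $I$ and to $W_0$, independently of each other and of $X$. Put $\xi=X(S)$. Let $\bar g$ be the average of $g'$ between $\theta(S)^\top X^\star(S)$ and $\theta'(S)^\top X^\star(S)$. Then $0<\bar g\le\Gamma(\xi)$, and
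$$\frac{\Psi_I(\theta)-\Psi_I(\theta')}{P(S_{i1}\in W_0)}=E\big[\bar g\,(1,\tanh X(S'))^\top(1,\xi)\,q(S)\big]=\Lambda q(u^*)+\mathcal R,$$
where $\Lambda=E[\bar g\,(1,\tanh\xi)^\top(1,\xi)]$. By Hölder's inequality,
$$|\mathcal R|\le C(w_0^\alpha+Q^{-1})|q(u^*)|,$$
with $C$ independent of $w_0$ and $Q$. The entries of $\Lambda$ are bounded. For an independent copy $(\xi_\circ,\bar g_\circ)$ of $(\xi,\bar g)$,
$$\det\Lambda=\tfrac12E\big[\bar g\bar g_\circ(\xi-\xi_\circ)(\tanh\xi-\tanh\xi_\circ)\big].$$
The integrand is nonnegative. Since $\operatorname{var}\xi\ge1/B_2$ and $\|\xi\|_4\le B_2$, there is a constant $x_0$ such that
$$E\big[(\xi-\xi_\circ)^2\,1\{|\xi|\le x_0,|\xi_\circ|\le x_0\}\big]\ge1/B_2 .$$
On this event $\bar g$ and $\bar g_\circ$ are bounded below, and so is the derivative of $\tanh$ between $\xi$ and $\xi_\circ$. Thus $\det\Lambda\ge c$ and $\|\Lambda^{-1}\|\le C$, again independently of $w_0$ and $Q$. Choose these two constants so that $|\mathcal R|\le|\Lambda q(u^*)|/2$. The bound $P(S_{i1}\in W_0)\ge w_0/B_2$ completes the proof. ∎

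**Lemma 2.** *For admissible $b$ and each block, with probability at least $7/8$,*
$$|\widehat c_I-\langle\mu(\cdot;\beta)\rangle_I|\le C\sigma(b,a_\beta).$$

*Proof.* Abbreviate $\mu(\cdot;\beta)$ to $\mu$. The counts $n_e^T$ and $n_e^S$ are binomial with means at least $c\sqrt N$. By Chernoff's bound, with probability $1-o(1)$ all of them are within a factor of two of their means. On this event, each product $Z_iY_{ij}$ has weight at most $C/(NLb)$ in $\widehat c_I$.

Condition on all $S_{ik}$ with $k\ge2$, and on which interval of length $d_*$ contains each $T_{ij}$. The weights are then fixed and the subjects remain independent. If subject $i$ has $K_i$ response visits in $I$, Minkowski's inequality bounds the conditional variance of $\widehat c_I$ on the above event by $C(NLb)^{-2}\sum_iK_i^2$. Since $EK_i^2\le C(Lb+L^2b^2)$, this bound has expectation at most $CN^{-1}\{1+(Lb)^{-1}\}$.

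For $T_{ij}\in e$, the conditional mean of $Z_iY_{ij}$ is $\int_e\mu f_T/\int_ef_T$. Both densities are Lipschitz and bounded below, and $\mu$ is bounded. This mean therefore differs from $\langle\mu\rangle_e$ by at most $Cd_*\le CN^{-1/2}$.

It remains to control $\sum_e(n_e^S/n_I^S)\langle\mu\rangle_e$. Given $n_I^S$, this is an average of $n_I^S$ independent terms with mean $\langle\mu\rangle_I$. By (S4), each term is within $C(b+a_\beta b^\alpha)$ of that mean. When $n_I^S\ge cNMb$, the variance is thus at most
$$CN^{-1}(1+a_\beta^2b^{2\alpha-1}/M).$$
If $\alpha\ge1/2$ or $Mb\ge1$, then $b^{2\alpha-1}/M\le1$. Otherwise $b^{2\alpha-1}/M\le\nu(b)$. Chebyshev's inequality finishes the proof. ∎

**Lemma 3.** *For admissible $b$, each $\theta\in\Theta_W$ and each block, with probability at least $7/8$,*
$$|\widehat\mu_I(\theta)-\langle\mu(\cdot;\theta)\rangle_I|\le C\sigma(b,a_\theta).$$

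*Proof.* The definition of $d_0$ gives $d_0\ge1/(2M)$ and $J\asymp\log n$. Since $M-1\ge2$, a subject is eligible with probability at least $c$. Given eligibility, $U_i$ and $U_i'$ are independent draws from $f_S$ restricted to $I_0$. They are also independent of $(X_i,S_{i1})$. Hence
$$E|\mathcal G_{kj}|\ge cNd_kd_j/d_0^2\ge cN^{1-1/r}.$$
By Chernoff's bound, with probability $1-o(1)$ all $2J$ groups used in (4) have at least half their expected size. Condition on group memberships for which this holds.

The groups are disjoint, so their averages are independent. The mean of $D_0$ is $\langle\mu\rangle_{R_0}$, and the mean of $D_{k,j}$ is $\langle\mu\rangle_{R_k}-\langle\mu\rangle_{R_j}$. Thus (4) telescopes in expectation to $\langle\mu\rangle_I$. By (S4), $\operatorname{var}D_0\le C/N$ and
$$\operatorname{var}D_{k,j}\le\frac{C(b^2+a_\theta^2d_j^{2\alpha})\,d_0^2}{Nd_kd_j}.$$

In (4), $D_{J,j}$ has coefficient $\pi_j$. For $1\le k<J$, $D_{k,k-1}$ has coefficient $\Pi_k=\sum_{j\ge k}\pi_j\le1$. The terms containing $b^2$ contribute at most $C/N$ to the variance, by summing geometric series. The other terms contribute at most $Ca_\theta^2\mathcal E/N$, where
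$$\mathcal E=\frac{d_0^2}{b}\sum_j\pi_j^2d_j^{2\alpha-1}+d_0^2\sum_k\Pi_k^2d_k^{2\alpha-2}.$$
The first part equals $d_0^2/(bH)$. Put $J_\alpha=1$ for $\alpha<1$ and $J_\alpha=J$ for $\alpha=1$. Since $\Pi_k^2\le\Pi_k$, the second part is at most
$$\frac{d_0^2}{H}\sum_jd_j^{1-2\alpha}\sum_{k\le j}d_k^{2\alpha-2}\le\frac{CJ_\alpha d_0^2}{H}\sum_jd_j^{-1}\le\frac{CJ_\alpha d_0^2}{bH}.$$

We have $H\ge d_0^{1-2\alpha}$ for $\alpha<1/2$, $H=J$ for $\alpha=1/2$, and $H\ge(2b)^{1-2\alpha}$ for $\alpha>1/2$. In the four cases of (2), $\mathcal E$ is therefore bounded by a constant times
$$d_0^{1+2\alpha}/b,\qquad d_0^2/(b\log n),\qquad d_0^2b^{2\alpha-2},\qquad d_0^2\log n .$$
If $d_0\le1/M$, these are at most $\nu(b)$. Otherwise $d_0\le b^{1/(1+2\alpha)}$, and they are bounded by a constant. So $\mathcal E\le C\{1+\nu(b)\}$, and Chebyshev's inequality applies. ∎

**Proof of Theorem 1.** Fix $(b,I,\theta)$. By Lemmas 2 and 3, each block estimates $\Psi_I(\theta)$ to within $C\sigma(b,a_\beta+a_\theta)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks do so, except with probability $e^{-\kappa/8}$. There are at most $Cn^{2p+3}$ triples with admissible $b$. Hence, with probability at least $1-1/n$,
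$$|\widehat\Psi_I(\theta)-\Psi_I(\theta)|\le C\sigma(b,a_\beta+a_\theta)\qquad\text{for all such triples}.\tag{S5}$$
The rest of the argument is deterministic on this event.

Fix an admissible $b$ and a point $t\in W$, and put $a=|\beta_1(t)|$. Let $\theta^\circ\in\Theta_W$ be the Taylor polynomial of $\beta$ at $t_W$, with its coefficients rounded towards zero. Then $\sup_W|\theta^\circ-\beta|\le Cb^r$. By (S3), $|\Psi_I(\theta^\circ)|\le Cb^r$ for every cell.

Let $\widehat\theta$ be the minimizer on $W$, and put $x=\sup_W|\widehat\theta-\theta^\circ|$. Each of $a_\beta$, $a_{\theta^\circ}$ and $a_{\widehat\theta}$ is at most $a+Cb+x$. Lemma 1, (S5) and the minimizing property give
$$x\le C\Big[b^r+\sigma(b,a)+(b+x)\{\nu(b)/N\}^{1/2}\Big].$$
Here $b^2\nu(b)\le C$ and $\nu(b)/N\le C/(Nb)\to0$. The last term can therefore be absorbed, and
$$|\widehat\theta_b(t)-\beta(t)|\le C\{b^r+\sigma(b,|\beta_1(t)|)\}\qquad\text{for all admissible }b\text{ and all }t.\tag{S6}$$

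By (S1), $\sigma(b,a)\le Cb^r$ whenever $b^r\ge c\{\rho_Y+\rho_X(a)\}$. Applying (S6) to the pilot gives $|\widehat a(t)-a|\le CN^{-r/(2r+1)}$. Subadditivity and (S2) then give
$$|\rho_X\{\widehat a(t)\}-\rho_X(a)|\le C\epsilon_nN^{-r/(2r+1)}\le CN^{-1/2},$$
where the last step uses $r>1$. Thus $b\{\widehat a(t)\}^r\asymp\rho_Y+\rho_X(a)$. A second application of (S6) yields a constant $C_1\ge1$ such that
$$|\widetilde\beta(t)-\beta(t)|\le C_1\{\rho_Y+\rho_X(|\beta_1(t)|)\}\qquad\text{for all }t.\tag{S7}$$
Thresholding adds at most $\lambda=C_1\rho_Y$ to the error. ∎

**Proof of Theorem 2.** If $\beta_1(t)=0$, then (S7) gives $|\widetilde\beta_1(t)|\le\lambda$, so $\widehat\beta_1(t)=0$. If $a=|\beta_1(t)|\ge4\lambda$, then (S7) and (S2) give
$$|\widetilde\beta_1(t)-\beta_1(t)|\le\lambda+C_1\epsilon_na\le a/2 .$$
Hence $\widetilde\beta_1(t)$ has the correct sign and exceeds $\lambda$ in absolute value. ∎

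### S3 Proof of Theorem 3

We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). Suppose that one-subject laws $P_0,\dots,P_K$ satisfy
$$n\,\mathrm{KL}(P_k\|P_0)\le(\log K)/8\qquad\text{for all }k,$$
and that $K$ is large. Then every rule for identifying $k\in\{1,\dots,K\}$ from $n$ subjects errs with probability at least $1/2$ under some $P_k$.

In all constructions the visit times are uniform and $\log K\ge c\log n$. Fix a smooth function $\psi$ supported in $[-1,1]$ with $0\le\psi\le1=\psi(0)$. Let $c_0$ be a small constant, chosen last. It suffices to prove the lower bounds $c\rho_Y$ and $c\rho_X(A)$ separately, the second only when $\rho_X(A)\ge\rho_Y$.

**Step 1: the response term and part (b).** Put $b=\rho_Y^{1/r}$ and $\delta=c_0\rho_Y$. Take $K=\lfloor1/b\rfloor$ disjoint intervals of length $b$ with centres $t_k$, and set $\psi_k(u)=\psi\{2(u-t_k)/b\}$.

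Let $X(t)\equiv\xi$, where $\xi$ is Bernoulli$(1/2)$. Under $P_0$ let $\beta=0$. Under $P_k$ let $\beta=(0,\delta\psi_k)^\top$ for the slope problem, and $\beta=(\delta\psi_k,0)^\top$ for the intercept problem. Put $u_l=\{g(\delta\psi_l)-g(0)\}/\delta$ and
$$Y_j=g\{\beta(T_j)^\top X^\star(T_j)\}+\sum_{l=1}^K\zeta_lu_l(T_j)+\varepsilon_j,$$
where the $\zeta_l$ and $\varepsilon_j$ are independent standard normal variables. The functions $u_l$ are bounded and have disjoint supports. These laws therefore belong to $\mathcal P(A)$ for small $c_0$.

Condition on $\xi$ and the times, and write $\mathbf u=(u_k(T_j))_{j\le L}$. The responses are Gaussian, with a common covariance under $P_k$ and $P_0$ that dominates $\mathrm{Id}+\mathbf u\mathbf u^\top$. Their means differ by $\delta\mathbf u$ or $\delta\xi\mathbf u$. Hence
$$n\,\mathrm{KL}(P_k\|P_0)\le n\delta^2E\min(1,|\mathbf u|^2)\le Cn\delta^2\min(1,Lb)\le Cc_0^2\log n .$$
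An estimator with uniform error below $\delta/2$ identifies $k$. So does an estimator satisfying the inclusions in (b) with $c\le c_0$, because $t_k$ is then the only centre at which it is nonzero. Fano's inequality proves both claims. One visit reveals the whole covariate path here, which proves the last assertion of the theorem.

**Step 2: hypotheses for the covariate term.** We change the coefficient and the covariate together, keeping the joint law of the linear predictor and the responses fixed.

Put $\gamma=\alpha$ if $\alpha<1$, and $\gamma=5/4$ if $\alpha=1$. Let $v=1/(4C_g^2)$. Let $V$ be the sum of two independent centred Gaussian processes on $\mathbb R$. The first is stationary, with covariance $\int e^{i\omega(s-t)}f(\omega)\,d\omega$, where
$$f(\omega)=c_1M^{-1-2\alpha}(1+|\omega|/M)^{-1-2\gamma}.$$
The constant $c_1$ is small enough that $\int f\le v$ for all $M$. The second process is constant in time, with variance chosen so that $\operatorname{var}V(t)=v$.

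For $\alpha<1$ we have $f(\omega)\le c_1|\omega|^{-1-2\alpha}$. For $\alpha=1$ we have $\int\omega^2f\le C$. In both cases
$$E\{V(s)-V(t)\}^2\le C|s-t|^{2\alpha},$$
and we take a continuous version of $V$.

Let $V^\circ$ be an independent copy of $V$. Let $\tau$ be independent of both, with density $xe^{-x}$ on $(0,\infty)$, so that $E\tau^{-1}=1$. Define
$$\widetilde V=V+\sqrt\tau\,V^\circ,\qquad G(z)=g(Az),\qquad G_*=G-vG''+\tfrac{v^2}4G'''',\qquad Y_j=G_*\{\widetilde V(T_j)\}.$$
The variable $\sqrt\tau\,V^\circ(t)$ has characteristic function $(1+v\omega^2/2)^{-2}$. It is thus distributed as a sum of two independent Laplace variables of scale $\sqrt{v/2}$. For one such variable $\zeta$, integration by parts gives
$$E\{G(z+\zeta)-(v/2)G''(z+\zeta)\}=G(z).$$
Applying this identity twice shows that
$$E(Y_j\mid V,\text{times})=g\{AV(T_j)\}.$$
The growth condition justifies these integrations. It also bounds $E(Y_j^2\mid\text{times})$, because $2C_g\sqrt{v/2}<1$.

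Put $\delta=c_0\rho_X(A)/A$, which tends to zero uniformly by (S2). In Step 4 we choose smooth functions $0\le\psi_k\le1$ with $\psi_k(t_k)=1$. They are supported in nonoverlapping subintervals of $[0,1]$ of length at most $1/M$. Define $P_k$ as follows, and define $P_0$ by setting $\delta=0$.

* For the slope, $\beta=(0,A(1-\delta\psi_k))^\top$ and $X=(1+\phi)V$, where $\phi=\delta\psi_k/(1-\delta\psi_k)$.
* For the intercept, $\beta=(-A\phi,A)^\top$ and $X=V+\phi$, where $\phi=\delta\psi_k$.

In both cases $\beta^\top X^\star=AV$, so Assumption 3 holds. Distinct alternatives are separated by $A\delta=c_0\rho_X(A)$ in uniform norm. They belong to $\mathcal P(A)$ provided that $A\delta\psi_k$ has small $r$-Hölder norm and $\delta\psi_k$ has bounded $\alpha$-Hölder norm. Step 4 verifies both conditions.

**Step 3: the divergence.** With integrals taken over $\mathbb R$, define
$$\mathcal D(\phi)=M^2\iint_{|s-t|\le1/M}\frac{\{\phi(s)-\phi(t)\}^2}{|s-t|^{2\alpha}}\,ds\,dt+M^{1+2\alpha}\int\phi^2 .$$

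**Lemma 4.** *For both families and every $L$, $\mathrm{KL}(P_k\|P_0)\le C\delta^2\mathcal D(\psi_k)$.*

*Proof.* Reveal $\tau$ and the values of $\widetilde V$ at all visit times. This can only increase the divergence. The revealed variables determine the responses, and they have the same law under all hypotheses.

Let $\Sigma$ be the covariance matrix of $\mathbf V=(V(S_l))_{l\le M}$ given the times. It is almost surely invertible because $f>0$. Given also the revealed variables, $\mathbf V$ is normal with mean $(\widetilde V(S_l))_l/(1+\tau)$ and covariance $\tau\Sigma/(1+\tau)$. Given $\tau$ and the times, that conditional mean is centred with covariance $\Sigma/(1+\tau)$.

For the slope family put $\Phi=\operatorname{diag}\{\phi(S_l)\}$. The formula for the divergence between normal laws, averaged over $\widetilde V$, gives
$$\tfrac12(1+\tau^{-1})\operatorname{tr}(\Sigma^{-1}\Phi\Sigma\Phi)+\sum_l\big[\phi(S_l)-\log\{1+\phi(S_l)\}\big].$$
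For the intercept family it gives $\tfrac12(1+\tau^{-1})\boldsymbol\phi^\top\Sigma^{-1}\boldsymbol\phi$, where $\boldsymbol\phi=(\phi(S_l))_l$. Let $y=\phi V$ in the first case and $y=\phi$ in the second, and write $\mathbf y=(y(S_l))_l$. Then
$$\mathrm{KL}(P_k\|P_0)\le E(\mathbf y^\top\Sigma^{-1}\mathbf y)+M\int\phi^2 .\tag{S8}$$

Let $h$ be a continuous, compactly supported function with $h(S_l)=y(S_l)$ for all $l$, and let $\widehat h$ be its Fourier transform. For any vector $\mathbf a$, Fourier inversion and the Cauchy–Schwarz inequality give
$$(\mathbf a^\top\mathbf y)^2\le C(\mathbf a^\top\Sigma\mathbf a)\int|\widehat h|^2/f$$
whenever the integral is finite. Taking $\mathbf a=\Sigma^{-1}\mathbf y$, we obtain
$$\mathbf y^\top\Sigma^{-1}\mathbf y\le CM^{1+2\alpha}\int h^2+CM^{2\alpha-2\gamma}\int|\widehat h(\omega)|^2|\omega|^{1+2\gamma}d\omega .\tag{S9}$$

We now construct $h$. Let $s_1<\dots<s_m$ be the covariate visits in the open interval that carries $\phi$. If $m=0$, then $\mathbf y=0$. Otherwise let $s_0$ be the larger of $s_1-1/M$ and the preceding visit, if there is one. Define $s_{m+1}$ symmetrically. Then $y(s_0)=y(s_{m+1})=0$.

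For $0\le j\le m$, put $\ell_j=s_{j+1}-s_j\le1/M$ and $\Delta_j=y(s_{j+1})-y(s_j)$. Let $\ell_j^*$ be the minimum of $1/M$ and the distance from $\{s_j,s_{j+1}\}$ to the other covariate visits. Define
$$h(u)=\sum_{j=0}^m\frac{\Delta_j}{\ell_j}\int_{-\infty}^u\chi_j .$$
For $\alpha<1$, $\chi_j$ is the indicator of $[s_j,s_{j+1}]$. For $\alpha=1$, we extend this indicator on both sides by the value $1-4x+3x^2$ at distance $x\ell_j^*$ from the interval, for $0\le x\le1$. Each extension has integral zero and contains no visit in its interior.

In both cases $h$ therefore interpolates $y$ at every covariate visit. Its support has length at most $5/M$, and
$$\|h\|_\infty\le C\sum_j|\Delta_j|(M\ell_j)^{-\alpha}.$$

For $\alpha<1$, we have $|\widehat{\chi_j}(\omega)|\le\min(\ell_j,2/|\omega|)$, so
$$\int|\widehat{\chi_j}|^2|\omega|^{2\alpha-1}d\omega\le C\ell_j^{2-2\alpha}.$$
For $\alpha=1$, the Fourier transform of $\chi_j'$ is bounded by $C\min\{1,(\ell_j^*|\omega|)^{-1}\}$, so
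$$\int|\widehat{\chi_j'}|^2|\omega|^{-1/2}d\omega\le C(\ell_j^*)^{-1/2}.$$
Insert these bounds in (S9), and use the triangle and Cauchy–Schwarz inequalities. Since $M\ell_j^*\le1$, in both cases
$$\mathbf y^\top\Sigma^{-1}\mathbf y\le C(m+1)\sum_{j=0}^m\Delta_j^2\,\ell_j^{-2\alpha}(M\ell_j^*)^{-1/2}.\tag{S10}$$

Each gap in (S10) joins either two visits at distance at most $1/M$, or a visit $S_l$ to the point $S_l\pm1/M$. Bound the sum by the sum over all such pairs, with $\ell^*$ defined in the same way for each pair. Given the endpoints of a pair, the remaining visits are independent and uniform. Thus $m$ is dominated by $2+\mathrm{Bin}(M,1/M)$, and $P(M\ell^*\le x)\le4x$ for $x<1$. Hölder's inequality with exponents $3$ and $3/2$ bounds the conditional mean of $(m+1)(M\ell^*)^{-1/2}$ by a constant.

The process $y$ is independent of the times, so
$$E(\mathbf y^\top\Sigma^{-1}\mathbf y)\le CM^2\iint_{|s-t|\le1/M}\frac{E\{y(s)-y(t)\}^2}{|s-t|^{2\alpha}}\,ds\,dt+CM^{1+2\alpha}\int Ey^2 .$$
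We have $Ey^2\le C\phi^2$ and
$$E\{y(s)-y(t)\}^2\le C\{\phi(s)-\phi(t)\}^2+C\phi(s)^2|s-t|^{2\alpha}.$$
The right side of (S8) is therefore at most $C\mathcal D(\phi)$. Finally, $\delta\le1/2$ gives $\mathcal D(\phi)\le16\delta^2\mathcal D(\psi_k)$. ∎

**Step 4: choice of the perturbations.** First let $\alpha<1$. Put $b=\rho_X(A)^{1/r}$, and take the functions $\psi_k$ of Step 1 with this value of $b$.

Since $\rho_X(A)\ge N^{-1/2}$, (S1) gives $\nu(b)\ge A^{-2}\ge1$. In each of the three cases this implies $Mb\le1$. It also gives
$$\delta=c_0b^r/A\le c_0b^r\nu(b)^{1/2}\le c_0b^\alpha .$$
The last step uses $r>1$, with $\nu(b)\le b^{-1}$ for $\alpha\le1/2$ and $\nu(b)\le b^{2\alpha-2}$ for $\alpha>1/2$. Together with $A\delta=c_0b^r$, this verifies both Hölder conditions of Step 2.

Since $\int\{\psi_k(s+x)-\psi_k(s)\}^2ds\le Cb\min(1,x^2/b^2)$,
$$\mathcal D(\psi_k)\le CM^2b\int_0^{1/M}\min(1,x^2/b^2)\,x^{-2\alpha}dx+M^{1+2\alpha}b\le C/\nu(b).$$
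Lemma 4 and (S1) now give $n\,\mathrm{KL}(P_k\|P_0)\le Cc_0^2\log n$.

Now let $\alpha=1$. Then $\rho_X(A)\ge N^{-1/2}$ implies $M\le\sqrt{\log n}$, and $\delta=c_0\log n/(M\sqrt n)$. Put
$$w=n^{-1/(8r)},\qquad J'=\lfloor\log_2(1/w)\rfloor,\qquad w_j=2^{-j}w .$$
Take $K=\lfloor1/w\rfloor$ disjoint intervals of length $w\le1/M$ with centres $t_k$, and set
$$\psi_k(u)=\frac1{J'}\sum_{j=1}^{J'}\psi\{(u-t_k)/w_j\}.$$
The $r$-Hölder and Lipschitz norms of $\psi_k$ are at most $Cw^{-2r}=Cn^{1/4}$. Since $\delta n^{1/4}\to0$, both conditions of Step 2 hold.

From $|\widehat\psi(x)|\le C\min(1,x^{-2})$ we get
$$|\widehat{\psi_k}(\omega)|\le\frac C{J'}\min\big\{w,\ |\omega|^{-1},\ (w_{J'}\omega^2)^{-1}\big\}.$$
By Plancherel's identity,
$$\iint\frac{\{\psi_k(s)-\psi_k(t)\}^2}{(s-t)^2}\,ds\,dt=C\int|\widehat{\psi_k}(\omega)|^2|\omega|\,d\omega\le\frac C{J'} .$$
Hence $\mathcal D(\psi_k)\le CM^2/J'+M^3w\le CM^2/\log n$. Lemma 4 again gives $n\,\mathrm{KL}(P_k\|P_0)\le Cc_0^2\log n$.

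For small $c_0$, Fano's inequality applies in every case. It gives the lower bound $c_0\rho_X(A)/2$ for each coefficient. Together with Step 1, this proves Theorem 3. ∎
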